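# The Power of Delays in Asynchronous RAP Auction: Doubly Exponential Runs and NEXP-Complete Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract—** In a nonlinear Resource Allocation Problem (RAP), divisible resources are assigned to tasks with convex costs over arcs with gains. Bangla and Castañón gave a totally asynchronous auction for this problem that terminates finitely. We ask how much the delays can make this auction do. We consider instances with $m$ arcs and logarithmic or quadratic costs whose numerical data, including the tolerance $\epsilon$, come from a fixed finite set of rationals. For one such family, delays can force $2^{2^{\Omega(m)}}$ accepted bids where a synchronous execution needs $O(m)$. For every such family, no run has more than $2^{2^{O(m\log m)}}$ accepted bids. If delays are bounded and ties are broken by index, this bound falls to $2^{O(m\log m)}$. Finally, when prices may arrive out of order, as the original model allows, it is NEXP-complete to decide whether some pattern of delays leads from the empty allocation to a final allocation satisfying given linear equations.

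## I. INTRODUCTION

Nonlinear resource allocation problems arise when several kinds of effort are divided among tasks with diminishing returns, as in search planning, sensor management and market models. RAP Auction, due to Bangla and Castañón [2], solves them approximately. Sources offer their surplus to the task of best value, and a task makes room either by lowering its price or by returning flow to an earlier bidder. An extension of the synchronous method has pseudo-polynomial complexity [3]. In [1], the same authors let the nodes act at arbitrary times on outdated prices, in the totally asynchronous model of [4]. They show finite termination, but give no bound on the number of bids.

In the asynchronous auction for the assignment problem [5], each accepted bid moves a price by at least $\epsilon$, so the price range bounds the number of such bids whatever the delays. With divisible flows, surplus can circulate while prices stand still. This is a known cause of slow behavior in $\epsilon$-relaxation [6]. For networks with gains, Tseng and Bertsekas [7] obtain complexity bounds for a method that can change the flow around a whole cycle in one step. The nodes in [1] have no such operation.

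In this paper, we ask what the delays can accomplish by steering circulating surplus. It turns out that they can do arithmetic on numbers with exponentially many digits. For instances with fixed rational data and logarithmic or quadratic costs, we show the following.

- The worst-case number of accepted bids is doubly exponential in the size of the network. Our bounds agree up to a logarithmic factor in the top exponent. The lower bound holds with prices delivered in order and under every tie-breaking rule.
- With bounded delays and ties broken by index, the number is at most singly exponential. Partial and total asynchronism therefore differ by an exponential.
- With ties broken by index and prices allowed to arrive out of order, deciding whether a possible final allocation satisfies given linear equations is NEXP-complete.

We know of no earlier bound on the length of the asynchronous runs of [1], and no earlier study of their possible outcomes. Several of our ideas have precedents. Backman and Huynh [8] compute remainders by repeated augmentation, in order to run the Euclidean algorithm inside the Ford–Fulkerson method. We combine remainders with gains, which create new denominators. Measuring an algorithm by the difficulty of predicting it follows Disser and Skutella [9] and Fearnley and Savani [10], who prove NP-hardness and PSPACE-completeness results for the simplex method. Jaggard et al. [11] prove PSPACE-completeness of convergence for general asynchronous dynamics with succinctly given update rules. Our encoding of computations is the usual one for Post's correspondence problem [12].

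Section II states the problem and the auction. Section III constructs the long runs, and Section IV proves the upper bounds. Section V treats the possible outcomes, and Section VI concludes.

## II. NONLINEAR RESOURCE ALLOCATION AND THE AUCTION

Let $(W,T,E)$ be a bipartite graph with $N$ sources, $m$ arcs and no isolated node. Source $i$ has supply $s_i>0$ and a set $T_i$ of adjacent sinks. Arc $(i,j)$ has gain $c_{ij}>0$. The RAP is

$$\min\sum_{j\in T} f_j(z_j)\quad\text{subject to}\quad \sum_j x_{ij}=s_i,\qquad \sum_i c_{ij}x_{ij}=z_j,\qquad x\ge 0 .$$

We assume that $\Phi_j=-f_j'$ is continuous, positive and strictly decreasing on $[0,\sum_i c_{ij}s_i]$. The price of sink $j$ is $p_j=\Phi_j(z_j)$.

An instance, which includes a tolerance $\epsilon>0$, is *rational* if its numbers are rational and each $\Phi_j$ is a linear fractional function with rational coefficients. This covers logarithmic and quadratic costs. A family of rational instances has *fixed data* if its gains, supplies, cost functions and tolerances come from fixed finite sets.

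The auction of [1] starts from $x=0$, with each source holding its supply as surplus. An arc that carries flow has a bid price $b_{ij}\le p_j$. We call the arc *exposed* if $x_{ij}>0$ and $b_{ij}=p_j$. A run is a sequence of actions of two kinds.

**Bidding Procedure** (at a source $i$ with surplus $g_i>0$ and no pending bid):

1) For each $k\in T_i$, take a *view* $\tilde p_k$, which may be any value that $p_k$ has had between actions so far.
2) Choose $j$ maximizing $c_{ij}\tilde p_j$. Let $v$ be the largest $c_{ik}\tilde p_k$ with $k\ne j$. If $i$ has only one arc, let $v=0$; this fixes the constant $p_{\min}$ of [1].
3) Send $j$ a bid with *amount* $y=c_{ij}g_i$ and bid price $(v-\epsilon)/c_{ij}$. Set $g_i=0$.

**Allocation Procedure** (at a sink $j$, for one pending bid):

1) If $c_{ij}p_j<v$, reject the bid and return the surplus.
2) Otherwise the bid is accepted, or *substantive*. Set $b_{ij}$ to its bid price and add $y/c_{ij}$ to $x_{ij}$.
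3) Restore $z_j=\sum_i c_{ij}x_{ij}$ as follows. While some arc into $j$ is exposed, *reverse* flow on the first such arc in a fixed order, returning it to the surplus of its source. While none is exposed, *absorb*, that is, raise $z_j$ and lower $p_j$.

The non-exhausting push of [1] is the case in which step 3 reaches the bidder's own arc. A run terminates when no surplus is held or pending.

Demands never decrease and prices never increase, so a view is never below the true price. A substantive bid therefore satisfies, on arrival,

$$c_{ij}p_j=\max_{k\in T_i}c_{ik}p_k,\qquad b_{ij}\le p_j-\epsilon/c_{ij}. \tag{1}$$

Since prices are positive, flow with a nonpositive bid price is never reversed.

As in [1], bidding continues while surplus remains, bids are eventually processed, and old prices are eventually discarded. These assumptions do not restrict any finite initial part of a run. A run is *synchronous* if it proceeds in rounds, in each of which all sources with surplus bid on current prices and then all these bids are processed. We count substantive bids, because a source can repeat a rejected bid for as long as its view stays outdated.

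## III. DOUBLY EXPONENTIAL RUNS

The construction has $n$ stages. Each stage receives two small surpluses of order $\delta$ and produces two of order about $\delta^{3/2}$. It uses a cycle of gain $3/2$ to enlarge a denominator and a cycle of gain one to take a remainder.

Let $\epsilon=1$, and let $f_j(z)=-8\ln(1+z)$ at every sink. The demands $0,1,3,7,15$ then correspond to the prices $8,4,2,1,\frac12$.

A stage has four sinks $A,B,C,D$. Each is the *home* of one source, its *owner*. The table lists the owners' arcs, with gains in parentheses. The sinks $A^+$ and $C^+$ belong to the next stage, and the arcs to them are omitted in stage $n$.

| Owner | Supply | Home | Partner | Exit |
|---|---|---|---|---|
| $o_A$ | 3 | $A$ (1/3) | $B$ (1/3) | $A^+$ (1/3) |
| $o_B$ | 1 | $B$ (1) | $A$ (1) | $C^+$ (4/5) |
| $o_C$ | 5 | $C$ (1/5) | $D$ (3/10) | $A$ (1/4) |
| $o_D$ | 1 | $D$ (1) | $C$ (1) | none |

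A *helper* is a source with a single arc, of gain one. Sinks $A$ and $C$ each have helpers with supplies $2,4,9$. Sinks $B$ and $D$ each have helpers with supplies $1,5,9$. Stage 1 has two further helpers, with supply $1/16$ at $A$ and $1/20$ at $C$. In all there are $4n$ sinks, $N=16n+2$ sources and $m=23n$ arcs.

**Proposition 1:** On this instance:

a) Some run begins with at least $2^{(3/2)^n}$ substantive bids. During these bids no source goes back to an older view, no bidder sees a tie for its best sink, and every bid is processed at once.

b) Every synchronous run has at most $2N$ substantive bids.

*Proof:* a) We first prepare the stages in the order $n,\dots,1$. In each stage, perform the following steps for $(X,X')=(A,B)$ and then for $(X,X')=(C,D)$, using current prices.

1) The helper of supply 1 bids on $X'$, so that $p_{X'}=4$.
2) Owner $o_X$ bids on $X$. The values of home, partner and exit are $\frac83,\frac43,\frac13$ for $o_A$, and $\frac85,\frac65,\frac14$ for $o_C$. In both cases the bid has amount 1 and bid price 1.
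3) The helper of supply 2 bids on $X$, so that $p_X=2$.
4) Owner $o_{X'}$ bids on $X'$. Its home has value 4, its partner 2, and its exit, if any, $\frac45$. The bid has amount 1 and bid price 1.
5) The helpers of supplies 4 and 5 bid, so that $z_X=z_{X'}=7$.

Now all prices equal 1, and the exposed arcs are exactly the home arcs. Call the quantity $c_{ij}x_{ij}$ on a home arc the *stock* of its sink. All stocks equal 1.

Put $k_1=4$ and $k_{r+1}=k_r+\lfloor k_r/2\rfloor$. The two further helpers of stage 1 satisfy the hypothesis of Lemma 1 below with $k=k_1$. Applying the lemma to each stage in turn gives at least $2^{k_n-2}$ substantive bids. Since $k_{r+1}-1\ge\frac32(k_r-1)$, we have

$$k_n\ge 1+2(3/2)^n, \tag{2}$$

and the bound follows.

b) In the first round the helpers place at least 15 units at each sink, and these are never reversed. All prices are then at most $\frac12$. Each owner has two arcs of gain at least $\frac14$, and no gain exceeds 1. Its first bid thus has $v\ge2$ and bid price at least 1, so it has been returned in full by the end of the round. Every later bid has $v\le\frac12$ and a negative bid price. Hence each helper makes one substantive bid and each owner makes at most two. ∎

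**Lemma 1:** Let $k\ge4$ and $\delta=2^{-k}$. Suppose that a stage and all later stages are as prepared above. Suppose also that two sources are ready to make substantive bids with nonpositive bid prices, of amount $\delta$ on $A$ and $\frac45\delta$ on $C$. Then the run can be continued, within the restrictions of Proposition 1a, by at least $2^{k-2}$ substantive bids. Afterwards the hypothesis holds for the next stage, if there is one, with $k+\lfloor k/2\rfloor$ in place of $k$.

*Proof:* Let $o_A$ keep its view 4 of $B$, and let $o_B$ and $o_D$ keep their views 2 of $A$ and $C$. All other views are current. While the true prices equal 1, each owner sees its partner as the unique best sink, and its bid there is substantive. All bids below have $v\le1$, so their flows are never reversed.

A bid of amount $y$ smaller than the stock lowers the stock by $y$ and leaves the price at 1. The owner can then bid $y$ on its partner, or $\frac32y$ in the case of $o_C$. To *flood* a sink is to let its helper of supply 9 bid. This returns the remaining stock to the owner and lowers the price to at most $\frac12$.

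Set
$$K=\lfloor k/2\rfloor,\qquad \delta'=2^{-K}\delta,\qquad u=2^K+3^K .$$
Since $K\ge2$, we have $u\le\frac{13}{16}2^k$. Since $u$ is odd, there are integers $0<w<u$ and $q\ge1$ with

$$w2^K=qu+1. \tag{3}$$

*Step 1.* The bid of amount $\delta$ enters $A$. Owners $o_A$ and $o_B$ bid alternately until both stocks equal $w\delta$ and $o_B$ holds the surplus $\delta$. This takes $2(2^k-w)\ge2^{k-2}$ bids.

*Step 2.* The bid of amount $\frac45\delta$ enters $C$. Owners $o_C$ and $o_D$ bid alternately, $K$ times each. Neither stock runs out, because each loses at most
$$\tfrac45\delta\sum_{l=0}^K(3/2)^l<\tfrac{12}{5}(3/8)^K<1 .$$
Now flood $D$ and leave $o_D$ idle. Owner $o_C$ values $A$ at $\frac14$, $C$ at $\frac15$, and $D$ at no more than $\frac3{20}$. It therefore makes a substantive bid on $A$, of amount
$$\tfrac54\cdot\tfrac45\,\delta\,(3/2)^K=3^K\delta' .$$

*Step 3.* Before $o_A$ acts, let $o_B$ bid its $\delta=2^K\delta'$ on $A$. The two surpluses merge at $o_A$, which bids $u\delta'$ on $B$. Both stocks have now lost $u\delta'$ since Step 1. Circulate this amount $q-1$ more times. By (3), both stocks then equal $w\delta-qu\delta'=\delta'$, and $o_B$ holds the surplus.

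*Step 4.* Let $o_B$ bid on $A$ once more. The stock $\delta'$ returns to $o_A$, and the rest of the bid is absorbed. Flood $A$ and $B$, which returns the stock $\delta'$ of $B$ to $o_B$. Give both owners current views. Their unique best sinks are now their exits, where they can bid $\delta'$ and $\frac45\delta'$ with $v\le\frac12$. ∎

For example, $k_{10}=141$, so forty tasks admit a run with at least $2^{139}$ substantive bids.

The cycle through $A$ and $B$ has gain exactly one. The termination argument in [1, Lemma 1] takes circulation cycles to have gain greater than one, so it does not cover this case. The next section gives an independent proof of termination for rational instances.

## IV. UPPER BOUNDS ON THE NUMBER OF BIDS

Consider a rational instance of binary length $\sigma$, and put
$$L=\Big\lceil\max_{(i,j)\in E}c_{ij}\Phi_j(0)/\epsilon\Big\rceil,\qquad R=4mL .$$
We use the following terms.

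- A *packet* is a positive surplus held by a source, or a pending bid. There are at most $2N$ packets at any time.
- An *event* is a substantive bid that is entirely absorbed, or during which some arc becomes or ceases to be exposed.
- A *transfer* is any other substantive bid. It is made on an unexposed arc $(i,j)$ and partly reverses one exposed arc $(i',j)$. It moves a packet from $i$ to $i'$ and multiplies its size by the *ratio* $c_{ij}/c_{i'j}$.
- An *epoch* is a maximal stretch of a run without events.
- A state has *height at most* $H$, where $H\ge\sigma$, if its flows, demands and packet sizes have a common denominator at most $2^H$, and every price so far is a quotient of integers at most $2^H$.

Let $\Lambda$ be the least common denominator of all the ratios, and let $\lambda=1+\log_2\Lambda$. Choose $\gamma\in(0,1]$ such that any product of at most $N$ ratios that exceeds 1 is at least $e^\gamma$. Such a product is a multiple of $\Lambda^{-N}$, so $\gamma=\Lambda^{-N}/2$ always works.

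For fixed data we use Baker's theorem in the following form [13]. Given positive rationals $r_1,\dots,r_d$, there is a constant $\kappa$ such that every nonzero sum $\sum_l n_l\ln r_l$ with integers $|n_l|\le N$ has absolute value at least $(N+1)^{-\kappa}$. Thus for fixed data we may take $\gamma=(N+1)^{-\kappa}$, while $L$ and $\lambda$ are bounded.

**Proposition 2:** Under any tie-breaking rule, every run on a rational instance terminates after at most $2^{2^{O(mNL\sigma)}}$ substantive bids. For a family with fixed data, the bound is $2^{2^{O(m\log m)}}$.

*Proof:* The initial height is $O(\sigma)$. By Lemma 2 below there are at most $R$ events, and so at most $R+1$ epochs. By Lemmas 2 and 3, every state has height at most

$$H^*=\sigma\,(C_0N\lambda/\gamma)^{R+1} \tag{4}$$

for an absolute constant $C_0$. Each epoch has $2^{O(H^*)}$ transfers, again by Lemma 3. The two choices of $\gamma$ give $H^*=2^{O(mNL\sigma)}$ in general and $H^*=2^{O(m\log m)}$ for fixed data.

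After the last substantive bid, prices are constant and views eventually become current. Any bid computed after that would be substantive. Hence no surplus remains. ∎

**Lemma 2:** A run has at most $R$ events. An event takes a state of height at most $H$ to one of height $O(H)$.

*Proof:* Each exposure of $(i,j)$ requires a new substantive bid on that arc. By (1), $c_{ij}p_j$ then falls by at least $\epsilon$ before the exposure begins. So each arc is exposed at most $L$ times, and at most $2mL$ bids begin or end an exposure.

A substantive bid consumes one packet. It creates at most one packet for each arc it empties, and at most one more by a partial reversal. An entirely absorbed bid creates none, and the other actions do not increase the number of packets. There are $N$ packets initially, and arcs are emptied at most $mL$ times. So at most $N+mL$ bids are entirely absorbed. The number of events is at most $N+3mL\le R$.

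Every bid price is computed from the input and at most one earlier price, so it has $O(H)$ bits. If an event ends during a reversal, the new price is a bid price $b$ and the new demand is $\Phi_j^{-1}(b)$. If it ends during absorption, the new demand is the old demand plus the amount of the bid, less the amounts on the emptied arcs. The new price is then $\Phi_j$ of this demand. Since $\Phi_j$ is linear fractional, both numbers have $O(H)$ bits in either case.

At most one arc is partly reversed, by a quantity determined by $z_j=\sum_i c_{ij}x_{ij}$. All new flows and packet sizes therefore have a common denominator $2^{O(H)}$. ∎

Within an epoch, packets move and merge but never split. We follow each packet present at the start of the epoch through the mergers, and call its share a *strand*. A strand traces a walk on the sources, with one step for each transfer in which it takes part. The *gain* of a cycle of such steps is the product of its ratios.

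**Lemma 3:** Suppose an epoch starts at height at most $H$. There is an integer $J=O(NH/\gamma)$ such that:

a) The epoch has at most $2^{O(H)}$ transfers.

b) The steps of any portion of a strand's walk can be partitioned into cycles of gain one and at most $J$ other steps.

c) The height is $O(N\lambda H/\gamma)$ throughout the epoch.

*Proof:* Prices, demands and the set of exposed arcs are constant during the epoch. Let $\mu_i=\max_k c_{ik}p_k$, and give $g$ units of resource $i$ the *value* $\mu_ig$. By (1), a transfer from $i$ through $j$ to $i'$ multiplies value by

$$\frac{c_{ij}}{c_{i'j}}\cdot\frac{\mu_{i'}}{\mu_i}=\frac{\mu_{i'}}{c_{i'j}p_j}\ge1. \tag{5}$$

Every strand starts with value at least $2^{-O(H)}$. Its value never exceeds $\sum_i\mu_is_i\le2^{O(H)}$.

a) Consider the sum of $\mu_ix_{ij}$ over the unexposed arcs. It never decreases and is at most $\sum_i\mu_is_i$. Each transfer increases it by the value of the packet transferred, which is at least $2^{-O(H)}$.

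b) Decompose the portion into a simple path and simple cycles. The gain of a cycle equals the product of its factors (5), so it is either 1 or at least $e^\gamma$. By the bounds on value, only $O(H/\gamma)$ cycles are of the second kind. The path and each cycle have at most $N$ steps.

c) Let $Q$ be the common denominator at the start of the epoch. By b), the size of a strand is always its initial size times at most $J$ ratios. It is therefore a multiple of $1/(Q\Lambda^J)$. Packet sizes and changes of flow are signed sums of such sizes. ∎

We say that a run has *delay at most* $\Delta$ if every view used in a bid was a true price at some moment after which at most $\Delta$ substantive bids were processed before that bid. Synchronous runs have delay at most $N$.

**Proposition 3:** Suppose ties are broken in favor of the sink of lowest index. For a family with fixed data, a run with delay at most $\Delta$ has at most $O(m\Delta)+2^{O(m\log m)}$ substantive bids.

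*Proof:* In an epoch, all transfers after the first $\Delta$ are computed from the true prices. In these transfers, source $i$ always bids on the same sink $j(i)$, its best sink of lowest index.

Suppose such transfers form a cycle of gain one. Equality then holds in (5) at each step $i\to i'$ of the cycle. So $j(i)$ is a best sink of $i'$, and $j(i')\le j(i)$. The arc $(i',j(i))$ is exposed and the arc $(i',j(i'))$ is not, so $j(i')<j(i)$. This cannot hold all the way around a cycle.

By Lemma 3b, each strand therefore makes at most $J$ steps after the first $\Delta$ transfers. The epoch has at most $\Delta+2NJ$ transfers, where $J=O(NH^*/\gamma)=2^{O(m\log m)}$. There are $O(m)$ epochs and events. ∎

## V. POSSIBLE OUTCOMES OF THE AUCTION

In this section ties go to the sink of lowest index, so that timing is the only source of nondeterminism. The problem OUTCOME takes an instance and a system of rational linear equations in $x$. It asks whether some run from $x=0$ terminates with a flow satisfying the system.

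The reduction uses a network that records a walk in a directed graph as the digits of its flows. Let $\Gamma$ be a directed graph with a nonempty set of initial nodes and exactly one node without outgoing edges, the end node. A walk is *complete* if it leads from an initial node to the end node. Let $\beta=2^h$ with $h\ge1$, and let $\epsilon=1$. We use two types of sinks with logarithmic costs. Both have price 1 at demand 1.

| Type | $\Phi(z)$ | Owner's supply | Gain to home | Gain to each successor |
|---|---|---|---|---|
| 1 | $9/(4+5z)$ | 1 | 1 | 4/3 |
| 2 | $3/(2+z)$ | 1/2 | 2 | 3 |

The *tracer* of $\Gamma$ has the following parts.

- For each node $a$, a chain of $2h$ sinks with owners, of types $2,1,\dots,2,1$. Each sink is the successor of the preceding one. The successors of the last sink are the first sinks of the chains of the out-neighbors of $a$.
- A sink $F$ of type 2 without an owner. It is the only successor of the last sink in the chain of the end node.
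- A sink $S$ of type 1 with an owner. Its successors are the first sinks of the chains of the initial nodes. We call $S$ and the chain sinks *inner*.
- A decoy sink $Y$ of type 1 without an owner.
- A gate sink $O$ with $\Phi(z)=8/(1+z)$. Its owner has supply 14, gain $\frac12$ to $O$, and gain $\frac23$ to each of $S$ and $Y$.
- The $n$-stage network of Section III, in which the last $o_A$ is given an exit to $O$ of gain $\frac13$.

Sinks of type 2 receive the lowest indices and decoys the highest.

Let $I_a$ be the sum of $c_{ij}x_{ij}$ over the arcs into the first sink of the chain of $a$, excluding its home arc. Let $\eta$ be the same sum over the arcs from the owner of $S$ to its successors. These quantities, like the demands, are linear in $x$. The flow *traces* the complete walk $a_0,\dots,a_{\ell-1}$ if

$$I_a=\eta\sum_{t:\,a_t=a}\beta^t\ \text{ for all }a,\qquad z_F=\eta\beta^\ell. \tag{6}$$

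We will impose the equations

$$z_Y=0,\qquad z_j=1\ \text{ for all inner sinks }j. \tag{7}$$

Lemma 4 below shows that (7) and $0<z_F\le\frac14$ force the final flow to trace a walk, and that walks of exponential length can be traced.

**Proposition 4:** OUTCOME is in NEXP for every family with fixed data. It is NEXP-complete for one such family, with $\epsilon=1$ and three logarithmic cost functions.

*Proof of hardness:* Fix a nondeterministic one-tape machine that runs in exponential time, and consider an input word. Encode the symbols of configurations and a separator $\#$ as nonzero digits in a base $\beta=2^h$. Consider words over pairs of digits of the form

$$\binom{0\cdots0}{\#C_0'}\binom{\#C_1}{\#C_1'}\cdots\binom{\#C_{r-1}}{\#C_{r-1}'}\binom{\#C_r}{0\cdots0}\binom00,\qquad r\ge1 .$$

Here the two rows of each block have equal length. The string $C_0'$ is the initial configuration padded with blanks, $C_i'$ follows from $C_i$ by one move, and $C_r$ is accepting.

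These words are recognized by a nondeterministic finite automaton that can be built in polynomial time. Taking its transitions as nodes gives a graph $\Gamma$, with top and bottom digit labels $\varphi(a)$ and $\psi(a)$, whose complete walks spell exactly these words. We discard useless transitions and merge those reading the last letter into the end node.

For a complete walk put
$$U=\sum_t\varphi(a_t)\beta^t,\qquad V=\sum_t\psi(a_t)\beta^t .$$
We have $U=\beta^sV$ for some integer $s$ exactly when the nonzero parts of the two rows agree. This means that $C_i=C_{i-1}'$ for all $i$, and then $s\ge2$ is the length of the first block. So the input is accepted if and only if some complete walk has $U=\beta^sV$. If it is accepted, there is such a walk with at most $\ell^*$ nodes, where $\ell^*$ is exponential in a polynomial of the input length. By (2), a polynomially bounded $n$ gives $k_n\ge h\ell^*+6$.

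Let $\Gamma'$ consist of an initial node with a loop and an edge to an end node. It has a complete walk with $s$ nodes for every $s\ge2$. The instance is the disjoint union of the tracers of $\Gamma$ and $\Gamma'$, and we mark the quantities of the second with primes. The equations are (7) for both tracers, together with

$$z_F=\tfrac14,\qquad \eta'=\sum_a\psi(a)I_a,\qquad z_{F'}=\sum_a\varphi(a)I_a. \tag{8}$$

Suppose a run ends with these equations satisfied. By Lemma 4a the first tracer traces a complete walk, and $\eta>0$. Then $\eta'=\eta V$ and $z_{F'}=\eta U$. Since $0<U<\beta^\ell$, we have $0<z_{F'}<\frac14$. Lemma 4a now applies to the second tracer and gives $z_{F'}=\eta'\beta^s$ for some $s$. Thus $U=\beta^sV$, and the input is accepted.

Conversely, take a complete walk with $\ell\le\ell^*$ nodes and $U=\beta^sV$. Put $\eta=\beta^{-\ell}/4$ and $\eta'=\eta V$. Both are multiples of $2^{4-k_n}$, and $\eta'\beta^s=\eta U<\frac14$. Lemma 4b, applied to this walk and to the walk with $s$ nodes in $\Gamma'$, gives a run satisfying (7) and (8).

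*Proof of membership:* A run may be too long to guess, so we guess a compressed description of a shortest run with the required outcome. By (4), every state has exponentially many bits. We guess the at most $R$ events and the states before and after each, and check them directly. It remains to certify the epochs.

Within an epoch, let the *configuration* consist of the bid prices on the arcs, the held surpluses and the pending bids. Only exponentially many configurations occur, for the following reason. By (5), every step in a cycle of gain one preserves value. So by Lemma 3b the list of the strands' values changes at most $2NJ$ times. Given this list, a configuration is determined by the location of each strand, the destination of each pending bid, and the bid prices. Each sink has had at most $R+1$ prices, so each bid price has polynomially many possible values.

An action in the epoch changes $x$ by a vector determined by the configuration and the action. Given the price history and the set of exposed arcs, its legality depends on $x$ only through the requirement that a reversed arc keep positive flow. Flows on exposed arcs only decrease during the epoch. It is therefore enough to check this requirement at the end.

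The certificate lists the distinct pairs of configuration and action that are used, with their multiplicities in binary. In a shortest run no configuration repeats between consecutive substantive bids. By Proposition 2, the multiplicities thus have exponentially many bits.

The verifier checks that each pair is a legal submission, rejection or transfer. It checks the degree and connectivity conditions for an Euler trail from the first configuration of the epoch to the last. It also checks that the summed changes give the stated final flow, with positive flow on all exposed arcs. Any Euler trail is then a legal epoch. Finally, it checks termination and the given equations. All of this takes exponential time. ∎

**Lemma 4:** For the tracer of $\Gamma$:

a) If a run terminates with (7) and $0<z_F\le\frac14$, then its final flow traces a complete walk.

b) Given a complete walk with $\ell$ nodes and a positive multiple $\eta$ of $2^{4-k_n}$ with $\eta\beta^\ell\le\frac14$, some run terminates with (6) and (7) for this walk and this $\eta$.

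*Proof:* a) Demands never decrease. So throughout the run $p_Y=\frac94$, and the prices of $F$ and of the inner sinks are at least 1.

A bid of the gate's owner on $S$ has $v\ge\frac23p_Y$. It is therefore substantive only if $p_S=\frac94$, that is, only if $z_S=0$. After such a bid $z_S>0$. Hence at most one substantive bid passes from the gate to $S$, whatever happens in the $n$ stages. By (1), its bid price is at most $\frac94-\frac32<1$.

An owner of type 1 bidding on a successor has $v\le\frac94$, so its bid price is at most $\frac{15}{16}$. An owner of type 2 bidding on its successor has $v\le3$, so its bid price is at most $\frac23$. Thus, at $F$ and the inner sinks, only home arcs are ever reversed. Substantive home bids have bid price at most 1. For type 1 this holds because $v\le2$, and for type 2 it follows from (1).

The first substantive bid of the owner of an inner sink $j$ carries its whole supply. On a successor it would permanently place an amount of at least $\frac43$, contrary to the hypotheses. So it is a bid of amount 1 on $j$. Reversal at $j$ is possible only at price 1, and $z_j$ cannot exceed 1. This bid therefore brings $z_j$ to 1 and returns to the owner exactly the amount delivered to $j$ earlier, if any.

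Each amount delivered to $j$ later is likewise returned to the owner in full. The owner makes no second substantive bid on $j$. By (1), such a bid would have bid price below 1, would leave no arc into $j$ exposed, and would raise $z_j$ above 1.

Consequently, an amount delivered to an inner sink passes to its owner, either at once or at the owner's first substantive bid. It then goes undivided to one successor. Apart from their first substantive bids, the owners make no others. At most one amount enters at $S$, and one does enter because $z_F>0$. It follows a single walk, which ends at $F$. Each pair of sinks in a chain multiplies it by $\frac32\cdot\frac43=2$, so each chain multiplies it by $\beta$. This gives (6).

b) First, the gate's owner and all owners of type 1 except that of $S$ bid on their homes, using the initial prices. Their bid prices are 1, and the prices of their homes fall to 1.

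Next, the owners of type 2 bid on current prices. Each values both its home and its successor at 3, and chooses its home by index. Its bid price is 1, and the price of its home falls to 1.

Prepare the $n$ stages and apply Lemma 1 to the first $n-1$ of them. In stage $n$, perform Step 1 of that lemma with the integer $w=\frac9{16}\eta\,2^{k_n}$, which satisfies $0<w<2^{k_n}$. Flood $A$ and $B$. On current prices, $o_A$ now bids the amount $\frac9{16}\eta$ on $O$. All its flows then have nonpositive bid prices, so it never bids again.

The gate's owner receives this surplus and chooses $S$ over $Y$ by index. Its bid is substantive and has amount $\frac34\eta\le\frac3{32}$. After it is absorbed, $p_S\ge2$. The owner of $S$ now bids on $S$ using the initial prices. This bid has $v=2$, is substantive, and has bid price 1. It brings $z_S$ to 1 and returns the amount $\frac34\eta$, so the owner can offer $\eta$ to a successor.

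Steer this surplus along the given walk. An owner of type 2 uses current prices and chooses its successor. An owner of type 1 views the desired successor at its initial price $\frac32$, and all other sinks at their current price 1. The desired successor is then its unique best sink, and the bid is substantive because $v\le\frac43$.

The amounts arriving at any one sink at least double between visits and never exceed $\frac14$. They total at most $\frac12$, so no home arc is emptied and the inner prices stay at 1. The surplus is finally absorbed at $F$, and (6) and (7) hold.

The sources that still have surplus have arcs only to sinks in the $n$ stages. Let them bid on current prices until the run terminates, which it does by Proposition 2. These bids do not affect (6) or (7). ∎

By the nondeterministic time hierarchy theorem, NP is strictly contained in NEXP. So OUTCOME has neither a polynomial-time algorithm nor certificates checkable in polynomial time, with no unproved complexity assumption.

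## VI. CONCLUSION

For fixed rational data with logarithmic or quadratic costs, the worst case of asynchronous RAP Auction is doubly exponential. Bounded delays with ties broken by index remove one exponential. Deciding whether a possible outcome satisfies given linear equations is NEXP-complete.

These results concern exact arithmetic and the exact stopping test of [1]. They do not affect the near optimality of the final allocation, and the long runs we construct move only very small surpluses for most of their length. We have not closed the gap between $m$ and $m\log m$ in the top exponent. The hardness proof, unlike Proposition 1, lets a source return to an older price, and we leave open the complexity of OUTCOME when prices arrive in order.
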